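# Repel and Balance: Monte Carlo Variational Objectives That Are Never Looser and Can Be Exponentially Tighter

Claude

*Autonomous unpublished manuscript*

## Abstract

Any batch of dependent samples with the correct marginals defines a variational objective, along with an approximate posterior whose divergence is bounded by the gap in that objective. Dependence can tighten the objective, but antithetic, quasi-Monte Carlo and Latin hypercube batches can all loosen it. We characterize the batches that are at least as tight as independent sampling, at the same batch size $M$, for every model. We then determine how much they can gain. For any finite set of bounded features satisfying Cramér's condition, some batch of this kind integrates the features with error exponentially small in $M$. For a broad class of targets, the best attainable gap is therefore $e^{-\Theta(M)}$, compared with $\Theta(1/M)$ for importance weighting. A single sequence of such batches attains the minimax rate, up to logarithms, at every integer order of smoothness. These gains lie beyond the usual convex-order arguments: in that order, the only batch that dominates independent sampling is independent sampling.

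## 1 Introduction

Variational inference (VI) fits an approximation to a posterior $p(z|x)$ by maximizing a lower bound on $\log p(x)$. Any nonnegative estimator $R$ with $\mathbb E R=p(x)$ supplies the bound $\mathbb E\log R$. Importance weighting [4] takes $R$ to be the mean of $M$ independent ratios $p(z_m,x)/q(z_m)$. Under moment conditions, this leaves a gap of order $1/M$ [7].

Domke and Sheldon [8] showed how to use *dependent* samples for inference. If each $z_m$ has law $q$, and one of them is selected in proportion to its ratio, then the law $Q$ of the selected point satisfies
$$\mathrm{KL}[Q(z)\,\|\,p(z|x)]\le \log p(x)-\mathbb E\log R. \tag{1}$$
This leaves the joint law of the batch free. In their experiments, no single choice won on all models. Mattei and Frellsen [14] later proved that negative dependence among the ratios tightens the bound. Whether a given batch makes the ratios negatively dependent, however, depends on the unknown posterior.

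Our question is: *how much can a batch gain over $M$ independent samples, if it must never lose to them on any model?* We call a batch that never loses *safe*. Stratified sampling is safe, but its gap on smooth targets in $d$ dimensions stalls at order $M^{-1-2/d}$. We know of no earlier safe method with a better rate.

We show that a batch is safe exactly when it is no more likely than an independent batch to fall entirely inside any given set (Theorem 1). This is restrictive: it excludes most standard methods and forces the batch to have a density below $e^M$ (Theorem 2). Our main result is that safe batches can nevertheless be exponentially accurate (Theorem 4). The construction starts from weakly *repelling* pairs and then *balances* their feature sum. It gives matching exponential upper and lower bounds on the best safe gap (Theorem 6). It also gives nearly minimax rates for smooth targets, with a posterior divergence smaller by another factor of $M$ (Theorem 7).

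Many randomized methods come within a constant factor of independent sampling in variance or tail bounds. The requirement here is different. We compare the objectives themselves, with no constant factor, no extra samples and no assumption on the target.

## 2 Setup and Motivation

Let $t_\theta$ map the uniform distribution on $U=[0,1]^d$ to a proposal $q_\theta$ that covers the posterior. The model enters through the weight function
$$w(\omega)=\frac{p(t_\theta(\omega),x)}{q_\theta(t_\theta(\omega))},\qquad \int w=p(x).$$
If $t_\theta$ is invertible, every $w\ge0$ with $0<\int w<\infty$ arises from some model. We call any such $w$ a *target*.

A *batch* is an exchangeable tuple $(\omega_1,\dots,\omega_M)$ with uniform marginals. As in [8], it defines
$$R=\frac1M\sum_{m=1}^M w(\omega_m),\qquad \mathrm{gap}(w)=\log\textstyle\int w-\mathbb E\log R .$$
To sample from $Q(z)$, pick $m$ with probability proportional to $w(\omega_m)$ and return $t_\theta(\omega_m)$.

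**Definition.** A batch is *safe* if, for every target, its gap is at most the gap of $M$ independent uniform points.

The comparison holds for all $\theta$ and $x$ at once. It therefore survives summing over a dataset and optimizing over $\theta$.

### 2.1 Example

Let $q$ be a standard Gaussian, with $t_\theta$ its inverse CDF. The target $w_1(\omega)=2\omega$ is a skew-normal posterior, and $w_2(\omega)=6\omega(1-\omega)$ is a symmetric one. With independent samples, the gaps are asymptotic to $1/(6M)$ and $1/(10M)$.

Now use $M/2$ antithetic pairs $(\omega,1-\omega)$. The gap on $w_1$ vanishes. On $w_2$, the second point of each pair is redundant, and the gap asymptotically doubles. Stratification avoids this risk and gives gaps of order $M^{-3}$ on both targets. We will see that a safe batch can do exponentially better.

### 2.2 Notation and Conventions

Throughout, $M\ge2$. Unmarked integrals are over $U$, and $|A|$ is the volume of a set $A$. A *density* is a function $h\ge0$ with $\int h=1$. Gaps may be infinite. They are unchanged by rescaling $w$, so we usually take $\int w=1$. All proofs are in Sections 7–9.

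## 3 The Framework of Safe Batches

### 3.1 Characterization

Domke and Sheldon explain their examples by noting that a good batch avoids placing all its points in a region of low posterior density. A quantitative form of this property turns out to be equivalent to safety.

**Theorem 1.** *For a batch, the following are equivalent.*

- *(a) The batch is safe.*
- *(b) $\Pr(\omega_1,\dots,\omega_M\in A)\le|A|^M$ for every measurable $A$.*
- *(c) $\mathbb E\prod_m h(\omega_m)\le(\int h)^M$ for every measurable $h\ge0$.*

*Any random $M$-tuple satisfying (c) becomes a safe batch after a random permutation. Every safe batch satisfies*
$$\operatorname{Var}\Big[\frac1M\sum_m f(\omega_m)\Big]\le\frac{\operatorname{Var}f}{M}\qquad\text{for all } f\in L^2. \tag{2}$$

### 3.2 Limits

**Theorem 2.**

1. *A safe batch has a density on $U^M$ bounded by $M^M/M!\le e^M$.*
2. *If a batch satisfies $\mathbb E f(R)\le\mathbb E f(R_{\rm iid})$ for every bounded target and every convex $f$, then its points are independent.*
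3. *Suppose $R=\sum_m\alpha_m w(\omega_m)$, where the points and the coefficients $\alpha_m\ge0$ are drawn without reference to $w$, and $\sum_m\alpha_m=1$. If $\mathbb E\log R\ge\mathbb E\log R_{\rm iid}$ for every target, then $\alpha_m=1/M$ almost surely.*

Part 2 says that the convex order, the tool used in [14], cannot certify any nontrivial safe batch. Part 3 says that nothing is lost by restricting to equal coefficients. Part 1 rules out three of the methods considered in [8].

| Method | Safe? | Reason |
|---|---|---|
| IID mean | Yes | Equality in (c) |
| One point in each of $M$ equal strata | Yes | (c) is the AM–GM inequality |
| Antithetic pairs $(\omega,1-\omega)$ | No | The batch has no density |
| Randomly shifted quasi-Monte Carlo | No | The batch has no density |
| Latin hypercube, $d\ge2$ | No | The support has volume $(M!/M^M)^d$ |

The last argument also excludes any scrambled net that is Latin in two coordinates.

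### 3.3 From Variance to Objectives and Posteriors

Small variance does not imply a tight bound in general [14]. For safe batches it does, because (c) controls the lower tail of $R$.

**Theorem 3.** *Take a safe batch and a target $w\in L^2$ with $\int w=1$, and suppose $\operatorname{Var}R\le\Delta$ with $\Delta>0$.*

1. *If $L=\alpha^{-1}\log\int w^{-\alpha}$ is finite for some $\alpha>0$, then*
$$\mathrm{gap}(w)\le4\Delta\Big(1+L+\frac{\log(e+1/\Delta)}{\alpha M}\Big).$$
2. *If $0<w_-\le w\le w_+$, then*
$$\mathrm{gap}(w)\le\frac{\Delta}{2w_-^2},\qquad \mathrm{KL}[Q(z)\,\|\,p(z|x)]\le\frac{w_+}{w_-^2}\cdot\frac{\Delta}{M}.$$

## 4 Deriving Safe Batches

**Definition.** For $K\ge2$, a measurable map $\phi:U\to\mathbb R^k$ is *$K$-regular* if $\int\phi=0$, $\int\phi\phi^\top=I$, $|\phi|\le K$, and
$$\Big|\int e^{i\langle\xi,\phi\rangle}\Big|\le1-\frac{\min(1,|\xi|^2)}{K}\qquad\text{for all }\xi\in\mathbb R^k.$$

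Bounded, standardized features are regular for some $K$ whenever they satisfy Cramér's condition, $\limsup_{|\xi|\to\infty}|\int e^{i\langle\xi,\phi\rangle}|<1$. Indeed, the modulus is then below one at every $\xi\ne0$, and a Taylor expansion handles small $\xi$. Some such condition is needed, since the batch mean of an indicator is always a multiple of $1/M$.

**Theorem 4.** *There is an absolute constant $D$ such that, for every $K$-regular $\phi$ and every $M\ge K^D$, some safe batch satisfies*
$$\mathbb E\Big|\frac1M\sum_{m=1}^M\phi(\omega_m)\Big|^2\le\exp(-M/K^D).$$

The dimension $d$ does not appear, and the features need not be continuous. Let $V$ be the span of $1$ and the coordinates of $\phi$. Split any $w\in L^2$ into its projection on $V$ and a residual, and apply (2) to the residual. This gives
$$\operatorname{Var}R\le\frac2M\operatorname{dist}_{L^2}(w,V)^2+2e^{-M/K^D}\int w^2 . \tag{3}$$
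Thus the batch acts as an optimally fitted control variate for all targets at once, while $R$ remains a plain average.

### 4.1 Repel

Let $\Psi$ be a mean-zero map from $U$ into a Hilbert space, with $|\Psi|\le1$. A pair with density $1-\langle\Psi(\omega),\Psi(\omega')\rangle$ satisfies
$$\mathbb E\,h(\omega)h(\omega')=1-\Big|\int h\Psi\Big|^2$$
for every density $h$. Independent pairs of this kind are safe, with slack in every direction that $\Psi$ detects. We take $\Psi$ to contain all tensor powers of $\phi$.

### 4.2 Balance

Next, we reweight the pairs by a very narrow Gaussian in $S=\sum_m\phi(\omega_m)$. This can violate (c) in three ways.

First, $h$ can change the moments of $\phi$ and make $S\approx0$ more likely. A local central limit theorem shows that the slack from repulsion pays for this.

Second, $h$ can concentrate $\phi$ near a fine lattice. This leaves a detectable Fourier signature in the sample, so we discard batches that show one.

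Third, the reweighting biases the marginals. We cancel the bias by mixing several slightly perturbed versions of the construction.

After these steps, (c) holds up to an exponentially small error. The following tool removes that error.

**Lemma 5.** *Suppose a random $M$-tuple satisfies $\mathbb E\prod_mh(\omega_m)\le1+\eta$ for every density $h$, where $\eta>0$. Partition $U$ into cells of volume at least $1/N$, and suppose $\tau=12(MN)^2\eta^{1/4}\le1$. Then there is a safe batch that, with probability $1-\tau$, is generated as follows: draw the tuple, redraw each point uniformly in its cell, and permute at random.*

## 5 Rates for Objectives and Posteriors

For a fixed target, the construction is optimal up to the constant in the exponent.

**Theorem 6.** *Let $w$ be a bounded target such that the random variable $w(\omega)$ has a Lebesgue density in $L^p$ for some $p>1$. There are constants $c,C>0$ such that, for all large $M$,*
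$$e^{-CM}\le\inf_{\text{safe batches}}\mathrm{gap}(w)\le e^{-cM}.$$

Both targets of Section 2.1 satisfy the hypothesis. Taking $\phi$ to be the Legendre polynomials of degrees one and two, a single safe batch has gap $e^{-\Theta(M)}$ on both. No safe batch is exact on either.

The batch need not be designed with any target in mind.

**Theorem 7.** *Fix $d$.*

1. *There is one sequence of safe batches such that, for every integer $s\ge1$ and every strictly positive $w\in C^s(U)$,*
$$\mathrm{gap}(w)=O\big(M^{-1-2s/d}(\log M)^{4s/d}\big),$$
$$\mathrm{KL}[Q(z)\,\|\,p(z|x)]=O\big(M^{-2-2s/d}(\log M)^{4s/d}\big).$$
*The constants depend only on $s$, $d$, an upper bound on $\|w\|_{C^s}$ and a positive lower bound on $w$. The same batches have gap $o(1/M)$ for every $w\in L^2$ with a finite negative moment.*
2. *Any nonnegative unbiased estimator that uses $M$ evaluations of $w$, even adaptively, has worst-case gap $\Omega(M^{-1-2s/d})$ over the targets with $\|w-1\|_{C^s}\le1/2$.*
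3. *There are $\alpha_d>0$ and another sequence of safe batches with gap $\exp(-\Omega(M^{\alpha_d}))$ for every strictly positive $w$ that is real analytic in a neighborhood of $U$.*

## 6 Conclusions

Independent importance weighting is dominated, at the same batch size, by batches that are exponentially tighter on any prescribed regular finite-dimensional family. For finitely smooth targets, safety costs at most a logarithmic factor in the rate.

These are existence results, with cost measured in model evaluations. We do not give an efficient sampler for the batches, and the threshold $K^D$ is far above the batch sizes in common use. Also, safety compares objectives, and hence the right side of (1). It does not compare the divergences on the left.

The closest works are [8], which supplies the estimator and its coupling, and [14], which compares objectives using stochastic orders. Owen [17] showed that Latin hypercubes and certain scrambled nets have variance within a constant factor of independent sampling. Higher-order randomized rules [5, 6] attain fast rates on smooth integrands, and random positive quadrature can be exact on a prescribed space [16]. These results make no comparison of objectives on arbitrary targets. Bansal [3] rounds under linear constraints while retaining Bernstein's inequality up to a factor in the exponent. Condition (c) retains the Chernoff bounds of independent sampling with no loss.

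Several of our ingredients have precedents. Condition (c) is a continuous form of entropic independence [1]. It also says that the density of the batch is an e-value for the IID hypothesis, and the factor $M^M/M!$ is familiar from comparisons of that hypothesis with exchangeability [18]. Selecting samples for balance is the idea behind rerandomization [15]. Fourier local limit theorems were used to construct designs in [13]. The new step is to balance to exponential accuracy while satisfying (c) exactly, for all $h$.

## 7 Proofs for the Framework (Section 3)

### Proof of Theorem 1

(a)⇒(b). Let $w=t\in(0,1)$ on $A$ and $w=1$ elsewhere. Then $R=t$ if all points lie in $A$, and $R\in[1/M,1]$ otherwise. As $t\downarrow0$,
$$\mathbb E\log R=\Pr(\omega_1,\dots,\omega_M\in A)\log t+O(1).$$
Comparing with the independent batch gives (b).

(b)⇒(c). The marginals are uniform. By truncation, scaling and $L^1$ approximation, we may therefore assume that $h$ is a dyadic step function with values in $[0,1]$. On a finer dyadic grid, put each cube into a random set $A$ independently, with probability equal to the value of $h$ there. Given the batch, all its points lie in $A$ with probability at least $\prod_mh(\omega_m)$. Hence $\mathbb E\prod_m h(\omega_m)\le\mathbb E|A|^M$. The right side tends to $(\int h)^M$ as the grid is refined.

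(c)⇒(a). For $r\ge0$,
$$r-1-\log r=\int_0^\infty\big(e^{-tr}-e^{-t}+te^{-t}(r-1)\big)\frac{dt}t .$$
Indeed, both sides vanish to first order at $r=1$ and have second derivative $r^{-2}$. The integrand is nonnegative. When $\int w=1$, Tonelli's theorem thus gives
$$\mathrm{gap}(w)=\int_0^\infty(\mathbb Ee^{-tR}-e^{-t})\frac{dt}t.$$
Condition (c) with $h=e^{-tw/M}$ says that $\mathbb Ee^{-tR}\le\mathbb Ee^{-tR_{\rm iid}}$.

For the last claims, permute the tuple at random and apply (c) to $h=1+tf$, where $f$ is bounded with mean zero. The term of order $t$ must vanish, so the marginals are uniform. The term of order $t^2$ gives $\mathbb Ef(\omega_1)f(\omega_2)\le0$. This proves (2) for bounded $f$, and approximation extends it to $L^2$. ∎

### Proof of Theorem 2

*Part 1.* Let $B_1,\dots,B_M$ be dyadic cubes of equal volume $v$. By (b), the event that $\omega_m\in B_m$ for all $m$ has probability at most $(Mv)^M$. So the batch has a bounded density. If the cubes are distinct, the $M!$ permutations of this event are disjoint and equally likely, and the bound improves to $(Mv)^M/M!$. Now let $v\to0$.

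*Part 2.* Exponential choices of $f$ give (c), so the batch has a density. Fix a dyadic step function $a$ with mean zero. Let $\mu$ be uniform on $\{1,2,3\}$, and let $\nu=\delta_1-2\delta_2+\delta_3$. For small $t>0$, define a random target by assigning to each cube of a fine grid an independent value with law $\mu+ta\nu$.

As the grid is refined, the probability that two points share a cube tends to zero. The law of $MR$, averaged over the target, therefore tends to
$$\sum_{j=0}^Mt^jc_j\,\nu^{*j}*\mu^{*(M-j)},\qquad c_j=\binom Mj\mathbb E\prod_{m\le j}a(\omega_m).$$
Here $c_0=1$ and $c_1=0$. For independent points, the limit is $\mu^{*M}$.

Suppose $j\ge2$ is the least positive index with $c_j\ne0$. Letting $t\downarrow0$ shows that the nonzero signed measure $c_j\nu^{*j}*\mu^{*(M-j)}$ gives every convex function a nonpositive integral. This measure annihilates quadratics, since its generating function is divisible by $(1-z)^4$. Any function on its finite support becomes the restriction of a convex function after a quadratic is added. So it gives every function a nonpositive integral, which is impossible.

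Hence $\mathbb E\prod_m(1+a(\omega_m))=1$. Equality thus holds in (c) for dyadic step functions. Polarization and exchangeability now give independence.

*Part 3.* Take $w=1+tf$ with $f$ bounded and of mean zero, and expand to second order. The sum $\sum_m\alpha_mf(\omega_m)$ must have mean zero and variance at most $\operatorname{Var}f/M$. For any $f$ with values $\pm1$, it follows that
$$\mathbb E\Big(\sum_m\alpha_mf(\omega_m)\Big)^2\le\frac1M+\Big(\int f\Big)^2.$$
Average over independent signs on $N$ equal cells. This gives $\mathbb E\sum_m\alpha_m^2\le1/M+1/N$. Let $N\to\infty$, and recall that $\sum_m\alpha_m^2\ge1/M$, with equality only for equal coefficients. ∎

### Proof of Theorem 3

*Part 1.* The function $r-1-\log r$ is at most $(r-1)^2$ for $r\ge1/2$, and at most $-\log r$ for $r<1/2$. Let $P=\Pr(R<1/2)\le4\Delta$. By AM–GM and (c),
$$\mathbb ER^{-\alpha M}\le\mathbb E\prod_mw(\omega_m)^{-\alpha}\le e^{\alpha ML}.$$
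Jensen's inequality, applied conditionally on $R<1/2$, gives
$$\mathrm{gap}(w)\le\Delta+PL+\frac{P\log(1/P)}{\alpha M}.$$
Finally, $L\ge0$ and $P\log(1/P)\le4\Delta\log(e+1/\Delta)$.

*Part 2.* The gap bound is Taylor's theorem, since $R\ge w_-$. Let $\omega^*$ be the selected point. Take a bounded $f$ with $\int wf=0$, and set $X=M^{-1}\sum_m(wf)(\omega_m)$. Since $\mathbb EX=0$,
$$\mathbb Ef(\omega^*)=\mathbb E[X(1/R-1)].$$
By Cauchy–Schwarz and (2),
$$\big(\mathbb Ef(\omega^*)\big)^2\le\frac{w_+\int wf^2}{M}\cdot\frac\Delta{w_-^2}.$$
By duality, the $\chi^2$-divergence of the law of $\omega^*$ from the density $w$ is at most $w_+\Delta/(w_-^2M)$. This bounds the KL-divergence, which cannot increase under the map $t_\theta$. ∎

## 8 Proofs for Deriving Safe Batches (Section 4)

### 8.1 Proof of Lemma 5

Let $v$ be the vector of cell volumes, and let $a_m$ be the cell containing $\omega_m$. If a density $h$ has cell masses $p$, then after the points are redrawn,
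$$\mathbb E\prod_m h(\omega_m)=F(p):=\mathbb E\prod_m\frac{p_{a_m}}{v_{a_m}}.$$
We have $F(v)=1$ and $F\le1+\eta$ on the simplex.

For a unit vector $u$ whose entries sum to zero, write
$$f(t)=F\Big(v+\frac{tu}{MN}\Big)=1+f_1t+f_2t^2+\cdots.$$
Then $|f_j|\le1/j!$, and the argument of $F$ lies in the simplex for $|t|\le1$. On that range, the remainders after the linear and quadratic terms are at most $t^2$ and $|t|^3$ in absolute value. Taking $t=\pm\eta^{1/2}$ gives $|f_1|\le2\eta^{1/2}$. Averaging over $t=\pm\eta^{1/3}$ gives $f_2\le2\eta^{1/3}$.

It follows that
$$f(t)\le1+f_1t+3\eta^{1/4}t^2$$
throughout the simplex. For $|t|\le\eta^{1/4}$, this is the Taylor bound. For larger $|t|$, use $f(t)-1-f_1t\le\eta+2\eta^{1/2}|t|$. Writing $\ell$ for the gradient of $F$ at $v$ along the simplex, we have shown that
$$F(p)\le1+\langle\ell,p-v\rangle+\frac\tau4|p-v|^2,\qquad|\ell|\le2MN\eta^{1/2}.$$

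Let $\psi(\omega)$ be the indicator vector of the cell of $\omega$, minus $v$. Then $|\psi|^2\le2$ and $\int h\psi=p-v$. Form a second tuple from $M-2$ independent uniform points and an independent pair with density
$$1-\frac14\langle\psi(\omega),\psi(\omega')\rangle-\frac{1-\tau}{\tau}\langle\ell,\psi(\omega)\rangle .$$
This is nonnegative because $\sqrt2|\ell|/\tau\le1/2$. For the second tuple,
$$\mathbb E\prod_m h(\omega_m)=1-\frac14|p-v|^2-\frac{1-\tau}\tau\langle\ell,p-v\rangle .$$
The mixture of the two tuples, with weights $1-\tau$ and $\tau$, satisfies (c). Theorem 1 completes the proof. ∎

### 8.2 Repelling Pairs

The rest of this section proves Theorem 4. Note that $k\le K^2$. The symbols $C$ and $c$ denote positive quantities with $C,1/c\le K^{O(1)}$, where the exponent is absolute. They may change between uses.

Write $M=2n+\iota$ with $\iota\in\{0,1\}$. We choose the parameters $\xi_0,y_0,\delta,\kappa,\nu$ in that order, each at least $c$, and finally take $n\ge C$. Set
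$$\lambda=\frac1{3K},\qquad\sigma^2=1-\lambda^2,\qquad\rho=\frac\lambda4 .$$

**The feature space.** Let $H=H_1\oplus H_2$, where $H_1=\mathbb R^k$ and $H_2$ is the Hilbert sum $\bigoplus_{j\ge2}(\mathbb R^k)^{\otimes j}$. For vectors in $H$, subscripts 1 and 2 denote these components. Define
$$\Phi=\big((\phi/2K)^{\otimes j}\big)_{j\ge0}=(1,\ \phi/2K,\ \Xi)\in\mathbb R\oplus H,$$
$$\Psi=\lambda\Big(\phi,\ \ \Xi-\int\Xi-\Big(\int\Xi\phi^\top\Big)\phi\Big)\in H.$$
Both $|\Xi|$ and the operator norm of $\int\Xi\phi^\top$ are at most $1/3$. Hence $|\Psi|\le1/2$. Also, $\int\Psi=0$ and $\int\Psi_2\phi^\top=0$.

We have $(1,\Psi)=\Lambda\Phi$ for a block triangular operator $\Lambda$ with $\|\Lambda\|,\|\Lambda^{-1}\|\le C$. Contracting the first tensor factor with $2K\xi$ is an operator of norm at most $2K|\xi|$ that sends $\Phi$ to $\langle\xi,\phi\rangle\Phi$. Let $A_\xi$ be its conjugate by $\Lambda$. Then $A_\xi$ is linear in $\xi$, with $\|A_\xi\|\le C|\xi|$, and
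$$A_\xi(1,\Psi)=\langle\xi,\phi\rangle(1,\Psi). \tag{4}$$
By construction, the scalar component of $A_\xi(s,a)$ is $\langle\xi,a_1\rangle/\lambda$. Integrating (4) gives $A_\xi(1,0)=(0,\lambda\xi)$, where $\xi$ is viewed in $H_1$.

**The pairs.** For $b\in H_2$ with $|b|\le\rho/4$, define the pair density
$$\pi_b(\omega,\omega')=1-\langle\Psi(\omega),\Psi(\omega')\rangle+n^{-1/2}\langle b,\Psi(\omega)\rangle\in[\tfrac12,\tfrac32].$$
Let $P_b$ be the law of $n$ independent such pairs and $\iota$ further independent uniform points. Let $Y_j$ be the sum of $\phi$ over pair $j$, and let $S=\sum_m\phi(\omega_m)$.

For $y\in H$, define
$$(s,a)=e^{iA_\xi}(1,y/\sqrt n),\qquad\chi(y,\xi)=s^2-\langle a,a\rangle+n^{-1/2}s\langle b,a\rangle .$$
Inner products are extended *bilinearly* to complex vectors, so $s$ and $\chi$ are holomorphic in $(y,\xi)$.

We say that $y$ *comes from* a density $h$ if $y=\sqrt n\int h\Psi$. In that case, (4) gives $(s,a)=\int he^{i\langle\xi,\phi\rangle}(1,\Psi)$. For real $\xi$, we then have $|s|\le1$ and
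$$\mathbb E_{P_b}\Big[e^{i\langle\xi,S\rangle}\prod_mh(\omega_m)\Big]=\chi^ns^\iota,\qquad \chi(y,0)^n\le e^{\langle b,y\rangle-|y|^2}\le2. \tag{5}$$
Tilting $P_b$ by $\prod_m h(\omega_m)$ keeps the pairs independent. Under the tilted law, $Y_j$ has characteristic function $\bar\chi(\xi)=\chi(y,\xi)/\chi(y,0)$.

**Expansion.** Put $t=|\xi|+(|y|+1)/\sqrt n$. For complex arguments with $t\le c$, the properties of $A_\xi$ give
$$s=1+\frac{i\langle\xi,y_1\rangle}{\lambda\sqrt n}-\frac{\langle\xi,\xi\rangle}2+O(Ct^3),\qquad a=\frac y{\sqrt n}+i\lambda\xi+O(Ct^2).$$
Since $b\perp H_1$, it follows that
$$\log\chi=\frac{\langle b,y\rangle-\langle y,y\rangle}n+\frac{2i\sigma^2\langle\xi,y_1\rangle}{\lambda\sqrt n}-\sigma^2\langle\xi,\xi\rangle+O(Ct^3). \tag{6}$$

### 8.3 Low Frequencies

For $0<\varepsilon\le1$, let $J=(n\sigma^2/\pi)^{k/2}$ and
$$G_b(y)=J\int_{|\xi|\le\xi_0}\chi^ns^\iota e^{-\varepsilon^2|\xi|^2/2}\,d\xi .$$
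This is real for real $y$, by the symmetry $\xi\mapsto-\xi$. Put $\delta=\xi_0^2/(8K)$, where $\xi_0\le1$. Regularity of $\phi$ and the bound $\pi_b\ge1/2$ give
$$|\chi(0,\xi)|\le\frac12+\frac12\Big|\int e^{i\langle\xi,\phi\rangle}\Big|^2\le1-4\delta\qquad(|\xi|\ge\xi_0). \tag{7}$$

**Lemma 8.** *There are $\xi_0,y_0\ge c$ such that the following hold for $n\ge C$, uniformly in $b$ and $\varepsilon$.*

1. *On the real ball $|y|\le\rho$, $G_b$ is concave with values in $[0.8,1.2]$. Moreover, $|G_b(0)-1|+|\nabla G_b(0)-b|\le C/\sqrt n$.*
2. *If $y$ comes from a density and $|y|\le y_0\sqrt n$, then*
$$J\int_{|\xi|\le\xi_0}|\chi|^n\,d\xi\le\exp\big(\rho^2/4+\langle b,y\rangle-|y|^2\big).$$
3. *The $H_1$ component of $\nabla G_b(0)$ has norm at most $\varepsilon^2+e^{-\delta n}$.*

*Proof of 1.* Take a complex $y$ with $|y|\le2\rho$, and substitute $\zeta=\sqrt n\,\xi$. By (6),
$$G_b(y)=\mathbb E\Big[\mathbf 1_{\{|\zeta|\le\xi_0\sqrt n\}}\exp\Big(\langle b,y\rangle-\langle y,y\rangle+\frac{2i\sigma^2}{\lambda}\langle\zeta,y_1\rangle+\mathrm{Err}\Big)\Big],$$
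where $\zeta\sim N(0,I/(2\sigma^2))$ and $|\mathrm{Err}|\le C(1+|\zeta|^3)/\sqrt n$. The error term absorbs the factors $s^\iota$ and $e^{-\varepsilon^2|\xi|^2/2}$. Its constant does not depend on $\xi_0$. So for small enough $\xi_0$, we also have $|\mathrm{Err}|\le1+|\zeta|^2/(8k)$ on the range of integration.

Without $\mathrm{Err}$, the exponential has modulus at most $2e^{\langle\zeta,u\rangle}$ for a real vector $u$ with $|u|\le1$. The third moments of $e^{\langle\zeta,u\rangle}$ and $e^{|\zeta|^2/(8k)}$ are bounded by absolute constants. By Hölder's inequality and $|e^{\mathrm{Err}}-1|\le|\mathrm{Err}|e^{|\mathrm{Err}|}$, removing $\mathrm{Err}$ changes the expectation by at most $C/\sqrt n$. Removing the indicator then costs at most $C/\sqrt n$, by Cauchy–Schwarz and Chebyshev. Evaluating the Gaussian integral gives
$$|G_b(y)-\Gamma(y)|\le C/\sqrt n,\qquad\Gamma(y)=e^{\langle b,y\rangle-B(y,y)},$$
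where $B(y,u)=\lambda^{-2}\langle y_1,u_1\rangle+\langle y_2,u_2\rangle$. By Cauchy's estimates along complex lines, the first two directional derivatives of $G_b-\Gamma$ are also at most $C/\sqrt n$ on $|y|\le\rho$.

On the real ball, $B(y,y)\le1/16$ and $\Gamma\in[0.9,1.1]$. The second derivative of $\Gamma$ along a real unit vector $u$ is
$$\Gamma\big[(\langle b,u\rangle-2B(y,u))^2-2B(u,u)\big]\le\Gamma B(u,u)\big[(|b|+\tfrac12)^2-2\big]\le-0.9 .$$
Together with $\Gamma(0)=1$ and $\nabla\Gamma(0)=b$, this proves the claim.

*Proof of 2.* Under the tilted law, $Y_j$ has covariance $\Sigma=-\nabla_\xi^2\log\chi(y,0)$. Apply Cauchy's estimate to the remainder in (6), at radius $(|y|+1)/\sqrt n$. This gives
$$\|\Sigma-2\sigma^2I\|\le C(y_0+n^{-1/2}).$$
Since $|Y_1-Y_2|\le4K$, for $|\xi|\le\xi_0$ we have
$$|\bar\chi(\xi)|^2=\mathbb E\cos\langle\xi,Y_1-Y_2\rangle\le1-\big(1-\tfrac43K^2\xi_0^2\big)\xi^\top\Sigma\xi .$$
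Thus $|\bar\chi|^n\le e^{-(1-\alpha)n\sigma^2|\xi|^2}$, where $\alpha=C(y_0+n^{-1/2}+\xi_0^2)$. Integrating gives
$$J\int_{|\xi|\le\xi_0}|\bar\chi|^n\,d\xi\le(1-\alpha)^{-k/2}.$$
Choose $\xi_0$ and $y_0$ small enough that this is at most $e^{\rho^2/4}$, and use (5).

*Proof of 3.* Let $u\in H_1$ be a unit vector. For small real $t$, the point $y=tu$ comes from $h=1+t\langle u,\phi\rangle/(\lambda\sqrt n)$. By (5), at $t=0$,
$$\partial_t(\chi^ns^\iota)=\frac{-i}{\lambda\sqrt n}\langle u,\nabla_\xi\rangle(\chi^ns^\iota).$$
Insert this into $G_b$ and integrate by parts. Apart from the factor $1/(\lambda\sqrt n)$, the boundary term is at most $CJe^{-4\delta n}$, by (7). The interior term is at most $2\varepsilon^2$, by part 2. The claim follows because $J\le n^{k/2}$ and $n\ge C$. ∎

### 8.4 High Frequencies

Set $\varepsilon=e^{-\nu n}$ and
$$g(S)=J\int_{\mathbb R^k} e^{i\langle\xi,S\rangle-\varepsilon^2|\xi|^2/2}\,d\xi=We^{-|S|^2/(2\varepsilon^2)},\qquad W=(2n\sigma^2/\varepsilon^2)^{k/2}.$$
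Let $\mathcal N$ be a $\delta/(2K)$-net of the shell $\xi_0\le|\xi|\le\sqrt n/\varepsilon$. We may take it inside the shell, with $|\mathcal N|\le(C\sqrt n/\varepsilon)^k$. Let $\mathcal E$ be the event that
$$|S|\le\varepsilon\sqrt n\qquad\text{and}\qquad\Big|\frac1n\sum_{j=1}^ne^{i\langle\xi,Y_j\rangle}\Big|\le1-3\delta\quad\text{for all }\xi\in\mathcal N .$$
Define
$$Z_b(h)=\mathbb E_{P_b}\Big[g(S)\mathbf 1_{\mathcal E}\prod_mh(\omega_m)\Big].$$

**Lemma 9.** *There is $\kappa\ge c$, independent of $\nu$, such that the following hold with $\eta=e^{-\kappa n}$, provided $\nu\le c$ and $n\ge C$.*

1. *$|Z_b(1)-G_b(0)|\le\eta$.*
2. *If $y$ comes from $h$, then $Z_b(h)\le\max(G_b(y),0)+\eta$. If also $|y|>y_0\sqrt n$, then $Z_b(h)\le\eta$.*

*Proof.* Each error below is at most $CW(1+|\mathcal N|)e^{-cn}$, with $c$ independent of $\nu$. Also,
$$\log\big(W(1+|\mathcal N|)\big)\le2k\nu n+C\log n.$$
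So the errors sum to at most $e^{-\kappa n}$ for a suitable $\kappa$.

We use Hoeffding's inequality [10] on real and imaginary parts. At a fixed $\xi$, the empirical characteristic function of $n$ independent copies of $Y_j$ deviates from its mean by at least $\delta$ with probability at most $4e^{-n\delta^2/4}$.

For part 1, (7) shows that some test in $\mathcal E$ fails with probability at most $4|\mathcal N|e^{-n\delta^2/4}$. We have $g\le W$ everywhere, and $g\le We^{-n/2}$ when $|S|>\varepsilon\sqrt n$. So we may drop $\mathbf 1_{\mathcal E}$. By (5) and (7), the frequencies $|\xi|>\xi_0$ then contribute at most $We^{-4\delta n}$. The remaining frequencies give $G_b(0)$.

For part 2, $Z_b(h)$ is $\chi(y,0)^n$ times the expectation of $g(S)\mathbf 1_{\mathcal E}$ under the tilted law. There are three cases.

- If $|y|>y_0\sqrt n$, then (5) gives $Z_b(h)\le We^{-ny_0^2/2}$.
- If $|\bar\chi(\xi)|\ge1-2\delta$ for some $\xi\in\mathcal N$, then $\mathcal E$ requires a deviation of at least $\delta$. Hence $Z_b(h)\le8We^{-n\delta^2/4}$.
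- Otherwise, $|\bar\chi|\le1-\delta$ on the whole shell, because $\bar\chi$ is $2K$-Lipschitz. Bound $\mathbf 1_{\mathcal E}$ by one and use (5). The shell contributes at most $2We^{-\delta n}$. Its exterior contributes at most $2W\Pr(|N(0,I_k)|^2>n)\le2We^{-n/8}$. The inner ball contributes $G_b(y)$. ∎

### 8.5 Proof of Theorem 4

**Balancing.** Reweight $P_b$ by $g(S)\mathbf 1_{\mathcal E}/Z_b(1)$. The resulting tuple has $|S|\le\varepsilon\sqrt n$ surely, and
$$F_b(h):=\mathbb E\prod_mh(\omega_m)=Z_b(h)/Z_b(1).$$
Put $\gamma_b=\nabla G_b(0)/G_b(0)$, and let $y$ come from $h$. Lemmas 8 and 9 give
$$F_b(h)\le\begin{cases}1+\langle\gamma_b,y\rangle+5\eta,&|y|\le\rho,\\ 1-\rho^2/4,&|y|>\rho.\end{cases} \tag{8}$$
The first case uses concavity. In the second, $\langle b,y\rangle-|y|^2\le-3\rho^2/4$. Hence $Z_b(h)\le e^{-\rho^2/2}+\eta$, while $Z_b(1)\ge1-C/\sqrt n$.

**Removing the linear term.** Take $\nu\le\delta/2$. By Lemma 8, the $H_1$ component of $\gamma_b$ has norm at most $\varepsilon$, and its $H_2$ component is within $\rho/8$ of $b$.

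The closed convex hull of these $H_2$ components contains zero. Otherwise, some unit vector $u\in H_2$ would have positive inner product with all of them, and this fails at $b=-\rho u/4$. So some finite mixture of the reweighted tuples has an average $\gamma$ of the vectors $\gamma_b$ with $|\gamma|\le2\varepsilon$.

Put $\ell=\sqrt n\langle\gamma,\Psi\rangle$ and $\beta=\varepsilon\sqrt n$. Then $\int\ell=0$, $\int h\ell=\langle\gamma,y\rangle$, and $|\ell|\le\beta\le\rho^2/4$. In both cases of (8), the mixture satisfies
$$\mathbb E\prod_mh(\omega_m)\le1+\int h\ell+5\eta .$$
With probability $\beta/(1+\beta)$, replace it by independent points, the first with density $1-\ell/\beta$ and the others uniform. The linear terms cancel, leaving a tuple with
$$\mathbb E\prod_mh(\omega_m)\le1+5\eta\quad\text{for every density }h,\qquad\Pr(|S|>\varepsilon\sqrt n)\le\beta . \tag{9}$$

**Making safety exact.** Partition $U$ according to the cube of a grid of side $\varepsilon$ that contains $\phi(\omega)$. There are at most $N_0=(4K/\varepsilon)^k$ cells. Let $N=N_0/\varepsilon$, and let $A$ be the union of the cells of volume below $1/N$. Then $|A|\le\varepsilon$. Merge $A$ into one of the remaining cells.

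Apply Lemma 5 to this partition, with $5\eta$ in place of $\eta$. If $\nu\le\kappa/(40k)$ and $n\ge C$, then
$$\tau=12(MN)^2(5\eta)^{1/4}\le\varepsilon .$$
We obtain a safe batch, and it remains to bound its error.

The first inequality in (9) holds both before and after the points are redrawn in their cells. Apply it to $h=(1+\mathbf 1_A)/(1+|A|)$. At either stage, the probability that some point lies in $A$ is at most $(1+5\eta)e^{M\varepsilon}-1\le CM\varepsilon$. When no point lies in $A$ at either stage, redrawing changes $S$ by at most $M\sqrt k\,\varepsilon$.

Thus $|S|/M\le2\sqrt k\,\varepsilon$, except with probability at most $CM\varepsilon$. Since $|S|/M\le K$ always,
$$\mathbb E|S/M|^2\le CMe^{-\nu n}\le e^{-M/K^D}$$
for $M\ge K^D$, with $D$ a sufficiently large absolute constant. ∎

## 9 Proofs for Rates (Section 5)

When $\mathbb ER=1$, the gap is the KL-divergence from the sampling law to its reweighting by $R$. Pinsker's inequality therefore gives
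$$\mathrm{gap}\ge\tfrac12\big(\mathbb E|R-1|\big)^2. \tag{10}$$

### Proof of Theorem 6

Normalize so that $\int w=1$. By Hölder's inequality, there are $B,\kappa>0$ such that $\Pr(|w(\omega)-a|\le t)\le Bt^\kappa$ for all $a$ and all $t>0$. In particular, $w$ has a finite negative moment.

By the Riemann–Lebesgue lemma, $\phi=(w-1)/\sqrt{\operatorname{Var}w}$ is regular. The upper bound follows from (3) and Theorem 3.

For independent points, conditioning on all but one gives $\Pr(|R-1|\le t)\le B(Mt)^\kappa$. By Theorem 2, this probability is at most $e^MB(Mt)^\kappa$ for any safe batch. The last quantity equals $1/2$ at $t=(2Be^M)^{-1/\kappa}/M$. By (10), the gap is at least $t^2/8$. ∎

### Proof of Theorem 7

**Lemma 10.** *The nonconstant orthonormal tensor Legendre polynomials of degree at most $r$ in each variable are $K$-regular, with $K\le(2dr)^{O(d)}$.*

*Proof.* The standard bound on Legendre polynomials gives $|\phi|\le(r+1)^d$. Let $f=\langle\xi,\phi\rangle$ with $\xi\ne0$, and choose $j$ to maximize $G=\|\partial_jf\|_\infty$. Since $f$ has mean zero and $L^2$ norm $|\xi|$, we have $G\ge|\xi|/d$.

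Markov's polynomial inequality [9] gives $\|\partial_i\partial_jf\|_\infty\le2r^2G$. Hence $|\partial_jf|\in[G/2,G]$ on some subcube of side $l=1/(4dr^2)$. Put $t=\min(l/2,1/G)$. On half of that subcube, the increment $I=|f(\omega+te_j)-f(\omega)|$ lies in $[Gt/2,1]$. There, for any phase $a$,
$$2-\cos(f(\omega)-a)-\cos(f(\omega+te_j)-a)\ge2-2\cos(I/2)\ge I^2/5 .$$
Integrate, with $a$ the argument of $\int e^{if}$. This gives
$$1-\Big|\int e^{if}\Big|\ge\frac{l^d(Gt)^2}{80}\ge\frac{l^{d+2}}{320d^2}\min(1,|\xi|^2).\qquad∎$$

By the lemma, there is $\alpha_d>0$ such that $K^D\le m^{1/4}$ when $r=\lfloor m^{\alpha_d}\rfloor$ and $m$ is large. For every batch size at least $m$, Theorem 4 then gives a safe batch whose mean squared error on these features is at most $e^{-m^{3/4}}$. For the finitely many small $M$ not covered below, use independent points.

*Part 1.* Let $m=\lceil\log^2M\rceil$, and start with $M$ points assigned to $U$. Whenever a box has $N\ge2m$ points, cut its longest side in the ratio $\lfloor N/2\rfloor:\lceil N/2\rceil$ and divide the points in the same ratio. Side ratios never exceed three. Each final box $B_j$ thus has $m_j\in[m,2m)$ points, volume $m_j/M$ and diameter $O((m/M)^{1/d})$.

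In each box, independently, place an affine copy of the safe $m_j$-point batch above. By weighted AM–GM,
$$\mathbb E\prod_{i=1}^Mh(\omega_i)\le\prod_j\Big(\frac1{|B_j|}\int_{B_j}h\Big)^{m_j}\le\Big(\int h\Big)^M .$$
So the union, randomly permuted, is safe. Let $\mathcal P$ be the space of functions that are polynomials of coordinate degree at most $r$ on each box. Summing (3) over the boxes gives
$$\operatorname{Var}R\le\frac2M\Big(\operatorname{dist}_{L^2}(w,\mathcal P)^2+2me^{-m^{3/4}}\int w^2\Big).$$
The second term decays faster than any power of $M$. For $w\in C^s$, Taylor's theorem bounds the distance by $O((m/M)^{s/d})$ once $r\ge s$. For any $w\in L^2$, the distance tends to zero. The claims follow from Theorem 3.

*Part 2.* Bakhvalov's lower bound [2, 11] states that any randomized algorithm using $M$ evaluations has mean absolute integration error $\Omega(M^{-1/2-s/d})$ on some $f$ in the unit ball of $C^s(U)$. Take $w=1+f/2$ and apply (10) to $R/\int w$.

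*Part 3.* Use a single box, with $m=M$. A function analytic in a neighborhood of $U$ can be uniformly approximated within $e^{-\Omega(r)}$ by polynomials of coordinate degree $r$ [12]. Apply (3) and Theorem 3. ∎
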